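# A Short Proof of the Amos-Type Bounds for the Maximum Likelihood Estimate of the von Mises-Fisher Concentration Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum likelihood estimate of the von Mises-Fisher concentration parameter is a value of the inverse of the modified Bessel function ratio $R_\nu=I_{\nu+1}/I_\nu$. For $\nu\ge0$, Hornik and Grün (2012) derived two lower bounds and one upper bound for this inverse from inequalities of Amos and of Simpson and Spector. We prove all three bounds together, for $\nu>-1/2$, without assuming any inequality for Bessel function ratios. One integration of Bessel's equation reduces them to elementary inequalities for $k/(k-1)$. The same identity shows that $R_\nu$ is invertible and gives, for fixed $\nu>-1/2$, the leading term of the error of the Hornik-Grün approximation as its argument tends to 1.

*Keywords:* Amos-type bounds; Maximum likelihood; Modified Bessel function ratio; von Mises-Fisher distribution.

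## 1. Introduction

The von Mises-Fisher distribution on the unit sphere in $\mathbb R^d$, $d\ge2$, has density proportional to $e^{\kappa\mu'x}$, with mean direction $\mu$ and concentration $\kappa\ge0$. For a sample with mean resultant length $\rho<1$, the maximum likelihood estimate of $\kappa$ solves

$$R_\nu(\hat\kappa)=\rho,\qquad R_\nu=I_{\nu+1}/I_\nu,\qquad \nu=d/2-1$$

(Schou 1978). Explicit bounds for $R_\nu^{-1}$ thus provide both approximations to $\hat\kappa$ and brackets for computing it.

Tanabe et al. (2007) gave such bounds, but their distance is unbounded as $\rho\to1-$. The main theorem of Hornik and Grün (2012, Theorem 1) gives bounds whose distance is at most $3\rho/2$ for $\nu\ge0$. Its proof inverts three quoted inequalities for $R_\nu$, which carry the analytic work. Two are due to Amos (1974). The third is due to Simpson and Spector (1984), and an equivalent form already occurs in Hartman and Watson (1974); see Baricz (2015, Section 3).

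One route to these inequalities uses the Riccati equation for $R_\nu$ (Segura 2011; Hornik and Grün 2013). In the concise treatment of Ruiz-Antolín and Segura (2016, Theorems 1, 2 and 4), a comparison theorem is proved by excluding a first crossing of two graphs. It is applied twice, with the starting conditions checked by expansion at the origin, and a recurrence in $\nu$ then yields the two Amos bounds. The Simpson-Spector bound takes a further argument (Segura 2023, Section 2.2 and Theorem 5).

A second route, the closest to ours, is that of Yang and Zheng (2017, 2018). They write quadratic expressions in $t/R_\nu(t)$ as quotients of power series, compute the coefficients from the product formula for Bessel functions, and apply monotonicity rules for such quotients. Our Lemma 2 can also be obtained from that product formula, so neither this identity nor the resulting bounds are claimed as new.

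Our contribution is a shorter proof. We obtain the identity by the classical energy device of multiplying a second order equation by the derivative of its solution and integrating. The series coefficients are never computed, because only their positivity matters. All three bounds then follow, for $\nu>-1/2$, by averaging elementary inequalities. The proof needs no crossing argument, iteration in $\nu$, product formula, Turán-type inequality or monotonicity rule. Section 2 contains the whole proof. Section 3 deduces the error estimates in Theorems 2 and 4 of Hornik and Grün (2012), again for $\nu>-1/2$.

## 2. Amos-Type Bounds

Throughout, $\nu>-1/2$ and

$$a=\nu+1/2,\qquad b=a+1=\nu+3/2,\qquad \beta_{SS}(\nu)=\sqrt{ab}.$$

For $|\alpha|<\beta$ and $t\ge0$, put

$$G_{\alpha,\beta}(t)=\frac{t}{\alpha+\sqrt{t^2+\beta^2}}.$$

We first prove the inversion formula of Hornik and Grün (2012, Lemma 1) in the form in which it will be used.

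**Lemma 1.** *Let $|\alpha|<\beta$ and $0<\rho<1$. The only positive solution of $G_{\alpha,\beta}(t)=\rho$ is*

$$G_{\alpha,\beta}^{-1}(\rho)=\frac{\rho}{1-\rho^2}\Bigl(\alpha+\sqrt{\rho^2\alpha^2+(1-\rho^2)\beta^2}\Bigr),\tag{1}$$

*and for $t>0$ the difference $t-G_{\alpha,\beta}^{-1}(\rho)$ has the sign of $q(t)=(t/\rho-\alpha)^2-t^2-\beta^2$.*

*Proof.* The quadratic $q$ has positive leading coefficient and $q(0)<0$. So it has exactly one positive root, given by (1), where its sign changes from negative to positive. For $t>0$ we have $t/\rho-\alpha>-\beta$. Hence $q(t)=0$ is equivalent to $t/\rho-\alpha=\sqrt{t^2+\beta^2}$, that is, to $G_{\alpha,\beta}(t)=\rho$. □

About Bessel functions we use only the defining series, the differential equation and one differentiation formula (Watson 1995, Sections 3.7 and 3.71):

$$I_m(t)=\sum_{n=0}^\infty\frac{(t/2)^{2n+m}}{n!\,\Gamma(n+m+1)},\qquad t^2I_m''+tI_m'=(t^2+m^2)I_m,\qquad tI_m'+mI_m=tI_{m-1}.$$

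Let $y(t)=\sqrt t\,I_{\nu+1}(t)$ and $s(t)=t/R_\nu(t)-a$. With $m=\nu+1$, the last two formulas become

$$y''=\Bigl(1+\frac{ab}{t^2}\Bigr)y,\qquad s=\frac{ty'}{y}.\tag{2}$$

Squaring the series shows that

$$y(t)^2=\sum_k c_kt^{2k},\qquad k=b,\ b+1,\ b+2,\dots,$$

with all $c_k>0$. For given $t>0$, let $K$ be a random variable that takes the value $k$ with probability $c_kt^{2k}/y(t)^2$.

**Lemma 2.** *Let $\nu>-1/2$ and $t>0$. Then*

$$s=\mathrm E\,K,\qquad s^2-t^2=\mathrm E\,\frac{abK}{K-1}.$$

*Proof.* The first identity follows from $s=t(y^2)'/(2y^2)$ by termwise differentiation. By (2),

$$\bigl((y')^2-y^2\bigr)'=2y'(y''-y)=\frac{ab}{t^2}(y^2)'=ab\sum_k 2k\,c_kt^{2k-3}.$$

Since $b>1$, both $y=O(t^b)$ and $y'=O(t^{b-1})$ vanish at $0+$. Integrating this series of positive terms from $0$ gives

$$(y')^2-y^2=\sum_k\frac{abk}{k-1}\,c_kt^{2k-2}.$$

Now multiply by $t^2/y^2$. □

**Theorem 1.** *Let $\nu>-1/2$. Then $R_\nu$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$, and for $0\le\rho<1$,*

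$$\max\Bigl(G^{-1}_{\nu,\nu+2}(\rho),\;G^{-1}_{\nu+1/2,\beta_{SS}(\nu)}(\rho)\Bigr)\le R_\nu^{-1}(\rho)\le G^{-1}_{\nu+1/2,\nu+3/2}(\rho).\tag{3}$$

*Both inequalities are strict if $\rho>0$.*

*Proof.* As $a=b-1>0$, every $k\in\{b,b+1,\dots\}$ satisfies

$$ab<\frac{abk}{k-1}\le b^2,\qquad \frac{abk}{k-1}+k-(b^2+b)=\frac{(k-b)(k-b-1)}{k-1}\ge0,$$

with strict inequalities for $k\ge b+2$. Taking expectations and using Lemma 2, we get for all $t>0$

$$ab<s^2-t^2<b^2,\qquad (s+1/2)^2-t^2>(b+1/2)^2.\tag{4}$$

Since $1/R_\nu=a/t+y'/y$, Equations 2 and 4 give

$$t^2(1/R_\nu)'=-a+t^2+ab-s^2<0,$$

so $R_\nu$ is strictly increasing. The series gives $R_\nu(0+)=0$. By (4) and $s>0$, we have $s/t\to1$ and hence $R_\nu(t)=t/(a+s)\to1$ as $t\to\infty$. This proves the first assertion.

For $\rho=0$, all terms in (3) vanish. For $\rho>0$, take $t=R_\nu^{-1}(\rho)$. Then $s=t/\rho-a$, and (4) reads

$$\beta_{SS}(\nu)^2<(t/\rho-a)^2-t^2<b^2,\qquad (t/\rho-\nu)^2-t^2>(\nu+2)^2.$$

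By Lemma 1, these are the three bounds in (3), with strict inequality. □

For $\nu\ge0$, Equation 3 is Theorem 1 of Hornik and Grün (2012). The proof also explains the three pairs of parameters. They come from three lines bounding the decreasing convex sequence $abk/(k-1)$: its horizontal asymptote, the horizontal line through its first point, and the line through its first two points.

## 3. Approximation Errors

Let $g(\nu)=b/(2a)=(\nu+3/2)/(2\nu+1)$, which is at most $3/2$ for $\nu\ge0$. For $\beta\ge\beta_{SS}(\nu)$, Equation 1 gives

$$G^{-1}_{a,\beta}(\rho)-G^{-1}_{a,\beta_{SS}(\nu)}(\rho)=\frac{\rho\,(\beta^2-ab)}{\sqrt{\rho^2a^2+(1-\rho^2)\beta^2}+\sqrt{\rho^2a^2+(1-\rho^2)ab}}.\tag{5}$$

**Corollary 1.** *Let $\nu>-1/2$, $0\le\rho<1$ and $\beta_{SS}(\nu)\le\beta\le b$. Then*

$$\bigl|R_\nu^{-1}(\rho)-G^{-1}_{a,\beta}(\rho)\bigr|\le G^{-1}_{a,b}(\rho)-G^{-1}_{a,\beta_{SS}(\nu)}(\rho)\le\rho\,g(\nu).$$

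*Proof.* By (3) and (1), both $R_\nu^{-1}(\rho)$ and $G^{-1}_{a,\beta}(\rho)$ lie between $G^{-1}_{a,\beta_{SS}(\nu)}(\rho)$ and $G^{-1}_{a,b}(\rho)$. For $\beta=b$, the numerator in (5) is $\rho b$ and the denominator is at least $2a$. □

Lemma 2 also gives the errors near $\rho=1$, with no appeal to the large-argument expansion of $I_\nu$. We consider the approximation $G^{-1}_{a,\beta_{SS}(\nu)}$ of Hornik and Grün (2012) and the approximation

$$Q_\nu(\rho)=\frac{\rho\,(2\nu+2-\rho^2)}{1-\rho^2}$$

of Dhillon and Sra (2003).

**Theorem 2.** *Fix $\nu>-1/2$. As $\rho\to1-$,*

$$R_\nu^{-1}(\rho)-G^{-1}_{a,\beta_{SS}(\nu)}(\rho)\sim g(\nu)(1-\rho),\qquad R_\nu^{-1}(\rho)-Q_\nu(\rho)=-\tfrac12+O(1-\rho).$$

*Proof.* Let $t=R_\nu^{-1}(\rho)$, so that $t\to\infty$, and let $\beta=\sqrt{s^2-t^2}$, which lies between $\beta_{SS}(\nu)$ and $b$. By Lemma 1, $t=G^{-1}_{a,\beta}(\rho)$. The first error is therefore given exactly by (5). The denominator there tends to $2a$, and by Lemma 2 the numerator is $\rho\,ab\,\mathrm E[1/(K-1)]$.

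Put $h(t)=y(t)^2/t^3$. Then $h'/h=(2s-3)/t\to2$, so $h\to\infty$. Termwise integration and l'Hôpital's rule give

$$t\,\mathrm E\,\frac1{K-1}=\frac{2}{h(t)}\int_0^th(x)\,dx\longrightarrow1.$$

Hence the first error is asymptotic to $b/(2t)$. As $s-t=\beta^2/(s+t)\to0$, we have $t(1-\rho)=\rho(a+s-t)\to a$, and the first assertion follows.

With $\varepsilon=1-\rho^2$, Equation 1 gives

$$Q_\nu(\rho)-G^{-1}_{a,\beta_{SS}(\nu)}(\rho)=\frac\rho\varepsilon\Bigl(a+\varepsilon-\sqrt{a^2+a\varepsilon}\Bigr)=\tfrac12+O(\varepsilon).$$

Subtracting this from the first error proves the second assertion. □
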